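# No-Regret Learning in Distributed Rate Allocation Mechanisms: Odd Cycles versus Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distributed mechanism, each agent's rate and tax depend only on her own message and those of her neighbors. Heydaribeni and Anastasopoulos constructed such mechanisms for unicast and multicast networks, with messages exchanged on a tree, and asked for a redesign with learning guarantees.

We study this question for arbitrary no-regret learners with concave valuations of bounded slope. Inefficiency is measured by average welfare loss plus a penalty for average overload. If the message graph is connected and has an odd cycle, we construct a mechanism whose inefficiency is at most the sum of the agents' regrets. For unicast, its message space is smaller than the original one.

On bipartite graphs, including all trees, no such guarantee is possible, even when the $N$ agents share one link. Every deterministic mechanism with bounded taxes that admits no-regret algorithms has worst-case inefficiency $\Omega(\varepsilon^{5/6})$ at regret $\varepsilon\le1$, whatever its message spaces. If agents choose their own rates, the worst-case inefficiency is $\Omega(N^{-2})$ however small the regret. Under the stronger requirement of vanishing swap regret, a variant of our mechanism is asymptotically efficient on every connected graph.

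## I. Introduction

Efficient rate allocation depends on valuations that only the users of a network know. Mechanism design supplies taxes under which selfish users reach the efficient allocation in equilibrium. In Distributed Mechanism Design, each rate and tax must also be computable from the messages heard in one neighborhood of a message-exchange network.

Heydaribeni and Anastasopoulos [1] solved this problem in Nash equilibrium (NE) for the unicast transmission protocol (UTP) and the multirate multicast transmission protocol (MMTP). Their messages travel on a tree and have total dimension linear in the number of agents. They leave open whether the mechanisms can be redesigned so that a large class of learning dynamics reaches efficiency, and at what cost in dimension.

We consider the class of all no-regret dynamics. It asks only that each agent do about as well, in the long run, as with her best fixed message. For this class there is an obstacle that no increase in dimension removes: a tree is bipartite. Each side of a bipartite graph hears only the other side, so the two sides can settle on different prices for the same link. Fining the disagreement creates a new problem. Fixed messages become poor alternatives, and inefficient play then incurs little regret.

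Our results assume concave valuations with a known bound on their slopes.

- **(a)** On every connected graph with an odd cycle, we give UTP and MMTP mechanisms whose inefficiency is at most the total regret. They are individually rational up to regret and weakly budget balanced at every message profile. On a single shared link, the bound is optimal up to a constant factor, even among centralized mechanisms with bounded taxes that admit no-regret algorithms.
- **(b)** On a bipartite graph with a single shared link, no distributed mechanism of this kind has inefficiency linear in regret.
- **(c)** If in addition each agent chooses her own rate, the worst-case inefficiency does not vanish with the regret.
- **(d)** Vanishing swap regret suffices on every connected graph, even when agents choose their own rates.

For $N\ge3$, adding one suitable edge to the tree of [1] moves it from (b) and (c) to (a).

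### A. Relevant Literature

The closest learning guarantee is due to Sinha and Anastasopoulos [2], who build on [3]. Their distributed mechanisms have contractive best responses. They require known bounds on the curvature of valuations and use $N+1$ numbers per agent and good. Their guarantee concerns the iterates of adaptive best-response dynamics, whereas ours concerns time averages of no-regret play. Wei and Anastasopoulos [4] give mechanisms in which allocation equals demand, with a prescribed convergent algorithm for the centralized version.

Without communication constraints, Banerjee, Chen and Sun [5] implement Maskin-monotonic functions on finite state sets in correlated equilibrium, the concept that corresponds to swap regret. Feldman, Lucier and Nisan [6] show that first-price auctions have efficient correlated equilibria but can have inefficient coarse ones. No-regret bidders in truthful auctions are studied in [7]. We know of no earlier result that determines which message graphs support a no-regret guarantee.

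Several of our tools are classical. Charging an agent a price quoted by others goes back to Hurwicz [8]. Summing regrets in a game with zero-sum structure is the argument of [9]–[11]. The lower bounds start from the duality between coarse correlated equilibria and weighted deviation inequalities [12]. Result (d) combines the proxy messages of [1] with the idea of calibration [13].

Section II gives the model, Section III the mechanism, and Section IV an example. Section V proves the guarantee and the lower bounds. Section VI treats swap regret, and Section VII concludes. The lemmas are proved in the Appendix.

## II. Model

### A. Transmission Protocols

The agents are $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. There are $L$ links, and link $l$ has capacity $c^l>0$. Every agent uses at least one link, and every link has at least two users.

Under MMTP, agents are partitioned into groups $\mathcal G_k$. The set $\mathcal G_k^l$ contains the members of group $k$ that use link $l$, and $\mathcal K^l$ is the set of groups on that link. UTP is the case of singleton groups. The optimal welfare is

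$$
\mathrm{OPT}(v)=\max\Big\{\sum_i v_i(x_i):\ x\ge0,\ \sum_{k\in\mathcal K^l}\max_{i\in\mathcal G_k^l}x_i\le c^l\ \ \forall l\Big\}. \tag{1}
$$

Valuations $v_i:\mathbb R_+\to\mathbb R$ are concave, nondecreasing and 1-Lipschitz. The last condition normalizes a known bound on marginal values, which [1] does not assume. We assume nothing about curvature.

### B. Mechanisms and Regret

The message-exchange network $\mathcal{GR}$ is a connected simple undirected graph on $\mathcal N$. A *distributed mechanism* consists of arbitrary message sets $\mathcal M_i$, deterministic allocations $\hat x_i(m)\ge0$, and taxes $\hat t_i(m)$. Both $\hat x_i$ and $\hat t_i$ depend only on the messages of $i$ and her neighbors. Payoffs are $u_i(m)=v_i(\hat x_i(m))-\hat t_i(m)$. In a *demand mechanism*, $\hat x_i$ depends on $m_i$ alone.

All distributions below have finite support. The main example is the empirical distribution of $T$ rounds of play. Agent $i$'s *regret* under a distribution $\mu$ on message profiles is

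$$
R_i(\mu)=\sup_{m_i'\in\mathcal M_i}\mathbb E_\mu\big[u_i(m_i',m_{-i})-u_i(m)\big]. \tag{2}
$$

We call $\mu$ an *$\varepsilon$-coarse correlated equilibrium* ($\varepsilon$-CCE) if $R_i(\mu)\le\varepsilon$ for all $i$.

A regret guarantee is useful only if small regret can be attained. We call a mechanism *learnable* if its taxes are bounded and every agent, for every valuation, has a no-regret algorithm. Such an algorithm maps $m_{-i}^1,\dots,m_{-i}^{t-1}$ to a mixed message $\sigma_i^t$ so that, for every sequence,

$$
\sup_{m_i'}\frac1T\sum_{t\le T}\big[u_i(m_i',m_{-i}^t)-u_i(\sigma_i^t,m_{-i}^t)\big]\le\eta_T,\qquad \eta_T\to0. \tag{3}
$$

Finite mechanisms are learnable [9]. By discretization, so are continuous mechanisms on compact metric spaces.

### C. Inefficiency

Let $P=2\max_k|\mathcal G_k|$, so that $P=2$ under UTP. Define the overload of link $l$ and the *inefficiency* by

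$$
\mathrm{ov}^l(\mu)=\Big(\sum_{k\in\mathcal K^l}\max_{i\in\mathcal G_k^l}\mathbb E_\mu\hat x_i-c^l\Big)_+,
$$

$$
\mathcal I(\mu)=\mathrm{OPT}(v)-\mathbb E_\mu\sum_iv_i(\hat x_i)+P\sum_l\mathrm{ov}^l(\mu).
$$

Clearly $\mathcal I$ bounds the welfare loss. It also bounds the overload.

**Lemma 1 (Inefficiency).** *We have $\mathcal I(\mu)\ge\frac P2\sum_l\mathrm{ov}^l(\mu)\ge0$. If valuations are strictly concave and $\mathcal I(\mu)=0$, then $\hat x$ solves (1) with probability one.*

For a given mechanism, let $\omega(\varepsilon)$ be the supremum of $\mathcal I(\mu)$ over all valuation profiles and all their $\varepsilon$-CCE. This is the best guarantee that follows from regrets being at most $\varepsilon$.

## III. Distributed Mechanism

In this section $\mathcal{GR}$ contains an odd cycle.

We first write (1) with linear constraints. Let $C=\max_lc^l$. Agent $i$ controls a demand $y_i\in[0,C]$.

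- Under UTP, there is one capacity constraint per link.
- Under MMTP, a designated leader in each $\mathcal G_k^l$ also controls a group rate $b_k^l\in[0,C]$. The constraints are $\sum_{k}b_k^l\le c^l$ and $y_i-b_k^l\le0$ for $i\in\mathcal G_k^l$.

Let $\xi_i$ collect the variables of agent $i$. Every constraint $r$ has the form

$$
\sum_{i}a_{r,i}(\xi_i)\le c_r,
$$

where $c_r\ge0$ and each $a_{r,i}$ is linear. Let $\mathcal S_r$ be the set of agents with $a_{r,i}\not\equiv0$.

### A. Message-Exchange Network

Give every agent two nodes, a *trader* and a *market*. Join the trader of $i$ to the market of $j$ whenever $i$ and $j$ are neighbors. The result is the bipartite double cover of $\mathcal{GR}$. It is connected, because the odd cycle provides walks of both parities between any two agents.

For each constraint $r$, take a smallest subtree $\mathcal T_r$ of the cover that contains the traders of $\mathcal S_r$ and at least one market. Root it at a market. Trees of different constraints are treated as disjoint copies.

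### B. Message Components

Agent $i$ announces the following components.

| Component | Range | Quoted for |
|---|---|---|
| Demand and group rates $\xi_i$ | $[0,C]$ each | her own variables |
| Price $p_\beta$ | $[0,P]$ | her market $\beta$ in each tree that contains it |
| Supply $s_\beta$ | $[-C,C]$ | each market $\beta$ that is a child of her trader |

We write $\zeta_i$ for her quantities, meaning $\xi_i$ and her supplies.

Every edge $e$ of $\mathcal T_r$ carries a price $p_e$ and a purchase $z_e$. The price is that of its market. Suppose its trader belongs to agent $i$. If $e$ leads to a child market $\beta$, then $z_e=-s_\beta$. If $e$ leads to the parent market, then $z_e=a_{r,i}(\xi_i)+\sum_\beta s_\beta$, summed over the trader's children. Thus

$$
\sum_{e\in\mathcal T_r}z_e=\sum_ia_{r,i}(\xi_i). \tag{4}
$$

### C. Allocation and Tax Functions

The allocation is $\hat x_i(m)=y_i$. Let $\mathcal E_i^{\rm buy}$ and $\mathcal E_i^{\rm sell}$ be the sets of edges at the traders and at the markets of agent $i$, respectively. Let $p_r$ be the price at the root of $\mathcal T_r$. The tax is

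$$
\hat t_i(m)=\sum_{e\in\mathcal E_i^{\rm buy}}p_ez_e-\sum_{e\in\mathcal E_i^{\rm sell}}p_ez_e+\sum_{r:\ i\text{ owns the root of }\mathcal T_r}p_rc_r. \tag{5}
$$

The root pays for the capacity, and traders carry it from market to market. No agent trades in her own market, so no term of (5) multiplies her price by her own quantity.

## IV. A Concrete Example with UTP

The example in [1, Sec. IV] has three agents on a unit link, with message edges $\{1,2\}$ and $\{1,3\}$. Its valuations are $v_i(x)=i\ln x$. We keep them for comparison, although their slopes are unbounded. The efficient rates are $i/6$, at price 6.

The mechanism of [1] has no regret guarantee here. In its notation, let all prices be 12, let $y_i=\eta i/12$, and let all summaries be correct. Let each proxy $q$ exceed the corresponding demand by $\eta/2$. Every radial factor is then $1/\eta$, so agent $i$ receives $i/12$, her optimal purchase at price 12. The only profitable deviations correct the proxies, and they gain at most $\eta^2/2$. Half the link is therefore idle at arbitrarily small regret.

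Now add the edge $\{2,3\}$. Choose the tree

$$
\text{trader }2\;-\;\text{market }1\;-\;\text{trader }3\;-\;\text{market }2\;-\;\text{trader }1,
$$

rooted at market 1. The messages are $m_1=(y_1,p_1)$, $m_2=(y_2,p_2)$ and $m_3=(y_3,s)$. They contain six numbers, compared with thirteen in [1]. The taxes are

$$
\begin{aligned}
\hat t_1&=p_2y_1+p_1(1-y_2-y_3-s),\\
\hat t_2&=p_1y_2+p_2(s-y_1),\\
\hat t_3&=p_1(y_3+s)-p_2s.
\end{aligned}
$$

With the price cap raised above 6, the profile $y_i=i/6$, $s=1/6$, $p_1=p_2=6$ is a NE. Agent 3 hears both prices and sets neither, so she can profit from any lasting gap between them. The original tree has no agent in this position.

## V. Mechanism Properties

**Fact 1.** *The mechanism of Section III is a learnable distributed demand mechanism.*

Indeed, the endpoints of each tree edge belong to neighbors, the message sets are compact boxes, and the outcome functions are continuous.

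**Theorem 1 (Efficiency, Individual Rationality and Weak Budget Balance).** *Let $\mathcal{GR}$ contain an odd cycle. Under UTP and MMTP, the mechanism of Section III satisfies*

$$
\mathcal I(\mu)\le\sum_iR_i(\mu)\quad\text{for every }\mu, \tag{6}
$$

*and hence $\omega(\varepsilon)\le N\varepsilon$. A pure NE exists, and every pure NE solves (1). Moreover, $\mathbb E_\mu u_i\ge v_i(0)-R_i(\mu)$ for all $i$, and $\sum_i\hat t_i(m)\ge0$ for all $m$.*

Payoffs are concave and Lipschitz in the agent's own message. Online gradient ascent therefore has regret $O(T^{-1/2})$ [14]. It yields inefficiency $O(T^{-1/2})$, with a constant that depends on the networks.

**Theorem 2 (Lower Bounds).** *Let all agents share one link of capacity 1 under UTP, and let $0<\varepsilon\le1$. Every learnable distributed mechanism satisfies the following.*

- *(a) On every graph, $\omega(\varepsilon)\ge\min\{2N\varepsilon,1\}/28$.*
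- *(b) If $\mathcal{GR}$ is bipartite, then $\omega(\varepsilon)\ge\varepsilon^{5/6}/28$.*
- *(c) If $\mathcal{GR}$ is bipartite and the mechanism is a demand mechanism, then $\omega(\varepsilon)\ge(60N)^{-2}$.*

The mechanism in Theorem 2 may be designed for the given $\varepsilon$. It need not be continuous, finite-dimensional, individually rational or budget balanced.

The two theorems give a characterization.

**Corollary 1.** *For a single UTP link of capacity 1 shared by all agents, the following are equivalent.*

1. *$\mathcal{GR}$ contains an odd cycle.*
2. *Some learnable distributed mechanism has $\omega(\varepsilon)=O(\varepsilon)$.*
3. *Some learnable distributed demand mechanism has $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.*

We first state the lemmas behind the theorems. Theorem 1 rests on one inequality.

**Lemma 2 (Total Gain from Deviation).** *In the mechanism of Section III, fix the valuations and a number $\lambda_r\in[0,P]$ for each constraint. There is a profile $m^*$ such that, for all $m$,*

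$$
\sum_i\big[u_i(m_i^*,m_{-i})-u_i(m)\big]\ge\mathrm{OPT}(v)-\sum_iv_i(y_i)+\sum_r\lambda_r\Big(\sum_ia_{r,i}(\xi_i)-c_r\Big). \tag{7}
$$

For the remaining lemmas, fix a mechanism and $\varepsilon$ as in Theorem 2. We may assume that $\omega(\varepsilon)$ is finite. Put

$$
\delta=14\,\omega(\varepsilon),\qquad W=\delta/\varepsilon.
$$

All valuations used below vanish at 0 and are constant beyond 1. For them, replacing $\hat x_i$ by $\min\{\hat x_i,1\}$ leaves the game unchanged and does not increase $\mathcal I$. We therefore assume $\hat x_i\le1$.

Call a valuation profile $S$ *sharp* if there are an allocation $x^S\ge0$ with $\sum_ix_i^S=1$ and a price $\lambda\in[0,1]$ such that every $v_i^S$ has

- slope at least $\lambda+\frac1{14}$ on $(0,x_i^S)$, and
- slope at most $\lambda-\frac1{14}$ on $(x_i^S,1)$.

Write $u_i^S$ for the payoffs under $S$, and let $D^S(m)=\|\hat x(m)-x^S\|_1$. The next lemma shows that any guarantee must come from an inequality similar to (7).

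**Lemma 3 (Certificates).** *Let $S$ be sharp. It has an $\eta$-CCE for every $\eta>0$, and every $\varepsilon$-CCE satisfies $\mathbb E D^S\le\delta$. There are mixed messages $\sigma_i^S$ and weights $w_i^S\ge0$, with $\sum_iw_i^S\le W$, such that*

$$
D^S(m)\le\delta+\sum_iw_i^S\big[u_i^S(\sigma_i^S,m_{-i})-u_i^S(m)\big]\quad\text{for all }m. \tag{8}
$$

Fix one certificate for each sharp profile.

Parts (a) and (b) use the valuations $v_i(x)=\theta_i\min\{x,1\}/7$. Such a profile is sharp whenever the $\theta_i$ are integers in $[0,7]$ with a unique maximum. Set $\theta_i=0$ for $i\ge3$, and define four profiles.

| Profile | $B$ | $G$ | $H$ | $F$ |
|---|---|---|---|---|
| $(\theta_1,\theta_2)$ | $(4,1)$ | $(4,3)$ | $(2,1)$ | $(2,3)$ |
| Efficient user of the link | 1 | 1 | 1 | 2 |

**Lemma 4 (Weights).** *If $\delta\le\frac12$, then $w_i^S\ge1$ for all $i$ and all $S\in\{B,G,H\}$.*

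Now let $\mathcal{GR}$ be bipartite, with sides $\mathcal N_1$ and $\mathcal N_2$. Label the agents so that $1\in\mathcal N_1$, $2\in\mathcal N_2$ and $|\mathcal N_1|\ge|\mathcal N_2|$. For sharp profiles $S,X,Y$ we use the following notation.

- $[X,Y]$ is the product distribution in which $\mathcal N_1$ plays $\sigma^X$ and $\mathcal N_2$ plays $\sigma^Y$. The mean of $D^S$ under it is $D^S[X,Y]$.
- $U_i^S(X|Y)$ is the mean of $u_i^S$ when $i$ plays $\sigma_i^X$ and her neighbors independently play $\sigma^Y$. We also allow a pure message in place of $X$.
- $\rho_i^S(X|Y)=\sup_{m_i}U_i^S(m_i|Y)-U_i^S(X|Y)\ge0$ is her shortfall from a best response.

Every agent's neighbors lie on the opposite side. Averaging (8) over $[X,Y]$ therefore gives

$$
\begin{aligned}
D^S[X,Y]\le\delta&+\sum_{i\in\mathcal N_1}w_i^S\big[U_i^S(S|Y)-U_i^S(X|Y)\big]\\
&+\sum_{i\in\mathcal N_2}w_i^S\big[U_i^S(S|X)-U_i^S(Y|X)\big].
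\end{aligned} \tag{9}
$$

We also have

$$
D^S[S,S]\le\delta,\qquad w_i^S\rho_i^S(S|S)\le\delta. \tag{10}
$$

The first bound is (9) with $X=Y=S$. For the second, average (8) with $m_i$ fixed and the other agents playing $\sigma^S$. Their terms vanish, and $D^S\ge0$.

The next lemma is the central step. An accurate mechanism must allow its two sides to follow different equilibria.

**Lemma 5 (Exchange).** *Let $\delta\le\frac12$ and $\kappa=13W^4\delta$. Then*

$$
\rho_i^H(G|H)\le\kappa\ \ (i\in\mathcal N_1),\qquad \rho_i^G(H|G)\le\kappa\ \ (i\in\mathcal N_2),\qquad \mathbb E_{[G,H]}\hat x_1\ge1-4\kappa.
$$

For demand mechanisms we can remove the dependence on $W$. We use three more sharp profiles, described by their slopes on $[0,1]$.

- In $G'$, every agent has slope $5/7$ up to $1/N$ and $4/7$ afterwards.
- In $H'$, every agent has slope $1/7$ up to $1/N$ and $0$ afterwards.
- In $F'$, agents in $\mathcal N_1$ have slope $2/7$. Agents in $\mathcal N_2$ have slope $3/7$ up to $1/|\mathcal N_2|$ and $0$ afterwards.

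The optimum of $G'$ and of $H'$ gives $1/N$ to everyone. The optimum of $F'$ divides the link equally within $\mathcal N_2$.

**Lemma 6 (Exchange for Demand Mechanisms).** *For a demand mechanism with $\delta\le1/(112N)$, every agent satisfies*

$$
\rho_i^{H'}(G'|H')\le32N\delta,\qquad\rho_i^{G'}(H'|G')\le32N\delta.
$$

*Proof of Theorem 1.* Fix $\mu$. Set $\lambda_r=P$ for the capacity constraint of each overloaded link. Under MMTP, for each group on such a link, also set $\lambda_r=P$ for the constraint $y_i\le b_k^l$ of one member of $\mathcal G_k^l$ with largest mean demand. Set all other $\lambda_r$ to zero.

Take expectations in (7). The group rates cancel, and the right side becomes $\mathcal I(\mu)$. The left side is at most $\sum_iR_i(\mu)$. This proves (6).

A game with compact convex strategy sets in Euclidean space, and continuous payoffs concave in each player's own strategy, has a pure NE [15]. At a pure NE, (6) and Lemma 1 give zero overload and optimal welfare.

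The zero message incurs no tax and gives payoff $v_i(0)$, which proves the payoff bound. Finally, the edge terms in (5) cancel when summed over agents, so $\sum_i\hat t_i=\sum_rp_rc_r\ge0$. ∎

*Proof of Theorem 2.* Parts (a) and (b) are immediate if $\delta>\frac12$, so for them assume $\delta\le\frac12$.

(a) Lemma 4 gives $W\ge N$, that is, $\omega(\varepsilon)\ge N\varepsilon/14$.

(b) Profile $F$ agrees with $H$ on $\mathcal N_1$ and with $G$ on $\mathcal N_2$. Apply (9) with $S=F$ at $[G,H]$. By Lemma 5, every bracket is at most $\kappa$. Since $D^F\ge\hat x_1$,

$$
1-4\kappa\le D^F[G,H]\le\delta+W\kappa.
$$

Using $W\ge2$, we obtain $1\le64W^5\delta=64\delta^6/\varepsilon^5$. Hence $\delta\ge\varepsilon^{5/6}/2$.

(c) Suppose that $\delta\le1/(231N^2)$. In a demand mechanism, $\sigma_i^S$ determines a random rate $y_i^S$ regardless of the other messages. By (10), $\sum_i\mathbb E|y_i^S-x_i^S|\le\delta$. Apply (9) with $S=F'$ at $[G',H']$.

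For $i\in\mathcal N_1$, the function $\chi=v_i^{F'}-v_i^{H'}$ is 1-Lipschitz and has slope $1/7$ on $[0,1/N]$. By Lemma 6, her bracket is at most

$$
\rho_i^{H'}(G'|H')+\mathbb E\chi(y_i^{F'})-\mathbb E\chi(y_i^{G'})\le32N\delta+2\delta-\frac1{7N}\le0.
$$

For $i\in\mathcal N_2$, the function $\chi=v_i^{F'}-v_i^{G'}$ is 1-Lipschitz. It has slope $-1/7$ on $[1/N,1/|\mathcal N_2|]$, an interval of length at least $1/N$. Her bracket is at most

$$
\rho_i^{G'}(H'|G')+\mathbb E\chi(y_i^{F'})-\mathbb E\chi(y_i^{H'})\le32N\delta+2\delta-\frac1{7N}\le0.
$$

Thus $D^{F'}[G',H']\le\delta$. However, $D^{F'}[G',H']\ge\sum_{i\in\mathcal N_1}\mathbb Ey_i^{G'}\ge\frac12-\delta$, a contradiction. Therefore $\omega(\varepsilon)>1/(3234N^2)>(60N)^{-2}$. ∎

The kinks in these valuations are only a convenience. Each valuation used is a uniform limit of smooth, increasing, strictly concave, 1-Lipschitz functions. A uniform change of $\eta$ changes regrets by at most $2\eta$ and $\mathcal I$ by at most $2N\eta$. Applying the proof at $\varepsilon'<\varepsilon$ and letting $\varepsilon'\uparrow\varepsilon$ gives the same bounds within the valuation class of [1].

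## VI. Relaxing the Odd-Cycle Assumption

Trees become usable if agents learn in a stronger sense. The *swap regret* of agent $i$ is defined as in (2), except that $m_i'$ may be any function of $m_i$. Distributions with zero swap regret are the correlated equilibria. In the mechanism below, swap regret can be made arbitrarily small by running the algorithm of [16] on a fine grid.

Let $\mathcal{GR}$ be any connected graph. Add a loop at every agent and carry out the construction of Section III. A tree edge $e$ may now join the trader and the market of the same agent $i$. Call it a *loop edge*. Let $n_0$ be the number of loop edges, and let $Z$ bound all $|z_e|$.

For each loop edge, a fixed neighbor $\phi(i)\ne i$ quotes proxies $\tilde p_e\in[0,P]$ and $\tilde z_e\in[-Z,Z]$. She pays the additional tax

$$
(\tilde p_e-p_e)^2+(\tilde z_e-z_e)^2.
$$

In the tax of agent $i$, the two terms of (5) that belong to $e$ are replaced by $\tilde p_ez_e-p_e\tilde z_e$. The result is again a distributed demand mechanism.

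**Theorem 3 (Swap Regret).** *On every connected graph, under UTP and MMTP, any $\mu$ with all swap regrets at most $\varepsilon$ satisfies*

$$
\mathcal I(\mu)\le N\varepsilon+n_0(2Z+P)\sqrt\varepsilon.
$$

*Pure NE exist. All of them are efficient, individually rational and weakly budget balanced.*

*Proof.* Choose $\lambda$ as in the proof of Theorem 1. Let each agent replace her quantities and prices by those of $m^*$ from Lemma 2, keeping her proxies. This is a swap deviation, and it leaves her quadratic taxes unchanged.

In the total gain (11) of the Appendix, a loop edge now contributes $\tilde p_e(z_e-z_e^*)+(p_e^*-p_e)\tilde z_e$. Subtracting its contribution in (11) leaves

$$
(\tilde p_e-p_e)(\tilde z_e-z_e^*)+(\tilde z_e-z_e)(p_e^*-\tilde p_e).
$$

In each product, the second factor is a function of $m_j$, where $j=\phi(i)$.

Agent $j$ could replace $\tilde p_e$ by $\mathbb E[p_e\mid m_j]$. This would gain $\mathbb E(\tilde p_e-\mathbb E[p_e\mid m_j])^2$, which is therefore at most $\varepsilon$. The same holds for $\tilde z_e$. Conditioning on $m_j$ and applying Cauchy–Schwarz, the displayed difference has mean at least $-(2Z+P)\sqrt\varepsilon$. The rest of the proofs of Lemma 2 and (6) is unchanged, and the bound follows.

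Existence of a pure NE follows from concavity, as before. Efficiency follows from the bound with $\varepsilon=0$. At a pure NE all proxies are exact, so the taxes equal (5) and have a nonnegative sum. An agent who keeps her proxies and sets her other components to zero obtains $v_i(0)$. ∎

## VII. Discussion and Conclusion

The learning guarantee of Theorem 1 needs no extra message dimension under UTP. A tree with $n$ markets uses $2n-1$ components, so the total is at most $N+L(2N-1)$. The UTP mechanism of [1] uses at least $2N+2NL$.

Under MMTP our dimension is $O(N^2L)$ in general. Suppose that each leader is adjacent to the other members of $\mathcal G_k^l$, as in Assumption 2 of [1], and lies on an odd closed walk of length at most $\ell$. Each constraint $y_i\le b_k^l$ then needs at most $\ell$ components, and the total is at most $N+(\ell+3)NL$. In Section VI the loops give $\ell=1$, and the proxies at most triple the dimension. That mechanism therefore has dimension $O(NL)$ for UTP, and for MMTP under the same adjacency assumption.

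We do not claim that the exponent $5/6$ or the factor $N^{-2}$ is optimal. The linear valuations behind Theorem 2(b) cannot, however, give a bound independent of $\varepsilon$. To see this, take two agents with slopes $\vartheta_i\in[0,1]$ and bids $m_i\in[0,1]$. In the spirit of [7], [17], sell a fraction $1-\tau$ of the link by second-price auction. Give each agent a further rate $\tau m_i/2$ for a tax $\tau m_i^2/4$. Deviating to a truthful bid shows that $R_i\ge\frac\tau4\mathbb E(m_i-\vartheta_i)^2$. Hence $\mathcal I\le\tau+4\sqrt{\varepsilon/\tau}$, which equals $5\varepsilon^{1/3}$ at $\tau=\varepsilon^{1/3}$.

Our upper bounds concern averages over time, so individual rounds may overload a link. Our lower bounds concern the worst play consistent with small regret, so a particular algorithm may still converge on a tree. Two questions remain open: the optimal rate for general mechanisms on bipartite graphs, and whether the loss of demand mechanisms there is bounded below independently of $N$.

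## Appendix

### A. Proof of Lemma 1

Let $\bar x=\mathbb E_\mu\hat x$. We make $\bar x$ feasible one link at a time. At link $l$, lower the group maxima by a total of at most $\mathrm{ov}^l$, capping the members' rates accordingly. This increases no load and loses welfare at most $\frac P2\mathrm{ov}^l$. Together with Jensen's inequality, this gives

$$
\mathbb E_\mu\sum_iv_i(\hat x_i)\le\sum_iv_i(\bar x_i)\le\mathrm{OPT}(v)+\frac P2\sum_l\mathrm{ov}^l,
$$

which is the first claim.

If $\mathcal I=0$, there is no overload and both inequalities are tight. Thus $\bar x$ is optimal. Strict concavity then forces $\hat x=\bar x$ with probability one. ∎

### B. Proof of Lemma 2

Let $\xi^*$ be an optimal solution of (1), with group rates equal to the group maxima. For each non-root market $\beta$ of $\mathcal T_r$, let $s_\beta^*$ be the sum of $a_{r,i}(\xi_i^*)$ over the traders below $\beta$. For a capacity constraint, this sum lies in $[0,C]$. For a constraint $y_i\le b_k^l$, it lies in $[-C,C]$. Set all prices in $\mathcal T_r$ to $\lambda_r$. This defines $m^*$.

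The price and the purchase on an edge are controlled by different agents. Hence the unilateral gains from deviating to $m^*$ add up to

$$
\sum_i\big[v_i(y_i^*)-v_i(y_i)\big]+\sum_e\big[p_e(z_e-z_e^*)+(p_e^*-p_e)z_e\big]+\sum_r(p_r-\lambda_r)c_r. \tag{11}
$$

The terms $p_ez_e$ cancel, leaving

$$
\mathrm{OPT}(v)-\sum_iv_i(y_i)+\sum_r\lambda_r\Big(\sum_{e\in\mathcal T_r}z_e-c_r\Big)+\sum_r\Big(p_rc_r-\sum_{e\in\mathcal T_r}p_ez_e^*\Big).
$$

The purchases $z_e^*$ sum to zero at every non-root market. At the root they sum to $\sum_ia_{r,i}(\xi_i^*)\le c_r$. The last sum is therefore nonnegative, and (4) gives (7). ∎

### C. Proof of Lemma 3

*Existence.* Let the agents run their algorithms and sample their messages independently in each round. The differences $u_i^S(\sigma_i^t,m_{-i}^t)-u_i^S(m^t)$ are bounded martingale differences, so their averages tend to zero almost surely. By (3), some empirical distribution is an $\eta$-CCE.

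*Distance.* Sharpness gives, for $x_i\in[0,1]$,

$$
v_i^S(x_i^S)-v_i^S(x_i)+\lambda(x_i-x_i^S)\ge\tfrac1{14}|x_i-x_i^S|.
$$

Summing over $i$ shows that $x^S$ is optimal and that $\mathcal I(\mu)\ge\frac1{14}\mathbb E_\mu D^S$. Hence $\mathbb E_\mu D^S\le\delta$ for every $\varepsilon$-CCE.

*Weights.* Consider maximizing the linear function $\mathbb E_\mu D^S$ subject to the $N$ convex constraints $R_i(\mu)\le\varepsilon$. The supremum is at most $\delta$, and an $\varepsilon/2$-CCE is strictly feasible. A convex program with finite value and a strictly feasible point has Lagrange multipliers [18, Sec. 8.3]. Thus there are $w_i\ge0$ with

$$
\mathbb E_\mu D^S\le\delta+\sum_iw_i\big(R_i(\mu)-\varepsilon\big)\quad\text{for all }\mu. \tag{12}
$$

Inserting an $\eta$-CCE and letting $\eta\to0$ gives $\sum_iw_i\le\delta/\varepsilon=W$.

*Messages.* Suppose that no mixed messages satisfy (8) with these weights. Run the agents' algorithms, and in round $t$ choose a profile $m^t$ that violates (8) for their current mixed messages $\sigma^t$. Let $\mu$ be the empirical distribution after $T$ rounds. Averaging and using (3) gives

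$$
\mathbb E_\mu D^S>\delta+\sum_iw_i\big(R_i(\mu)-\eta_T\big).
$$

This contradicts (12) once $\eta_T\le\varepsilon$. ∎

### D. Proof of Lemma 4

Fix $S\in\{B,G,H\}$ and an agent $j$. Change $\theta_j$ to 7 if $j\ne1$, and to 0 if $j=1$. The new profile is sharp, and its optimum gives the link to an agent other than 1.

Let $\nu$ be an $\eta$-CCE of the new profile, with $\eta\le\varepsilon$. By Lemma 3 and the triangle inequality, $\mathbb E_\nu D^S\ge2-\delta$. Under the valuations of $S$, the regret at $\nu$ is at most $\eta$ for $i\ne j$, and at most $1+\eta$ for $j$. Averaging (8) gives

$$
2-\delta\le\delta+w_j^S+W\eta.
$$

Letting $\eta\to0$ yields $w_j^S\ge2-2\delta\ge1$. ∎

### E. Proof of Lemma 5

We omit the superscript $B$, and write $D=D^B=D^G=D^H$. Add the constant $2/7$ to $u_1^H$, which changes no payoff difference. Then

$$
u_2^G=u_2+\tfrac27\hat x_2,\qquad u_1^H=u_1+\tfrac27(1-\hat x_1),
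$$

and all other payoffs under $G$ and $H$ equal those under $B$. In particular, $u_i^G=u_i$ on $\mathcal N_1$, $u_i^H=u_i$ on $\mathcal N_2$, and

$$
u_i\le u_i^G\le u_i+D,\qquad u_i\le u_i^H\le u_i+D. \tag{13}
$$

These facts are preserved when we exchange both the two sides and the profiles $G$ and $H$. Each step below therefore has a mirror image.

By Lemma 4, the weights of $B$, $G$ and $H$ are at least 1. Hence $W\ge1$, and (10) gives $\rho_i^S(S|S)\le\delta$ for these profiles. We use (9) in the following form. If the bracket of each agent $i$ is at most $A-\psi_i$, with $A,\psi_i\ge0$, then

$$
D[X,Y]+\sum_i\psi_i\le\delta+WA.
$$

*Step 1: $S=B$ at $[G,G]$.* By (10) and (13),

$$
\rho_i(G|G)\le\rho_i^G(G|G)+D[G,G]\le2\delta.
$$

Each bracket equals $\rho_i(G|G)-\rho_i(B|G)$. Thus $\rho_i(B|G)\le3W\delta$ for all $i$. By symmetry, $\rho_i(B|H)\le3W\delta$ for all $i$.

*Step 2: $S=G$ at $[B,G]$.* The brackets on $\mathcal N_2$ vanish. Those on $\mathcal N_1$ are at most $\rho_i(B|G)$. Thus $D[B,G]\le4W^2\delta$.

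*Step 3: $S=G$ at $[B,B]$.* On $\mathcal N_1$, the bracket is

$$
\rho_i(B|B)-\rho_i(G|B)\le\delta-\rho_i(G|B).
$$

On $\mathcal N_2$, by (13), it is at most $\rho_i(B|B)+D[B,G]\le5W^2\delta$. Thus $\rho_i(G|B)\le6W^3\delta$ on $\mathcal N_1$. By symmetry, $\rho_i(H|B)\le6W^3\delta$ on $\mathcal N_2$.

*Step 4: $S=G$ at $[B,H]$.* On $\mathcal N_1$, the bracket is

$$
\rho_i(B|H)-\rho_i(G|H)\le3W\delta-\rho_i(G|H).
$$

On $\mathcal N_2$, by (13), it is at most $\rho_i(H|B)+D[B,G]\le10W^3\delta$. Thus $\rho_i(G|H)\le11W^4\delta$ on $\mathcal N_1$.

*Step 5.* For $i\in\mathcal N_1$, (10), (13) and Step 4 give

$$
\sup_{m_i}U_i^H(m_i|H)\le U_i^H(H|H)+\delta\le U_i(H|H)+2\delta\le U_i(G|H)+\kappa. \tag{14}
$$

Since $U_i(G|H)\le U_i^H(G|H)$, this proves $\rho_i^H(G|H)\le\kappa$. Its mirror image is $\rho_i^G(H|G)\le\kappa$ on $\mathcal N_2$.

For $i=1$, the left side of (14) is at least

$$
U_1^H(G|H)=U_1(G|H)+\tfrac27\mathbb E_{[G,H]}(1-\hat x_1).
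$$

Hence $\mathbb E_{[G,H]}(1-\hat x_1)\le\frac72\kappa\le4\kappa$. ∎

### F. Proof of Lemma 6

Let $S\in\{G',H'\}$, and let $y_i^S$ be the random rate determined by $\sigma_i^S$. By (10), $\mathbb E|y_i^S-1/N|\le\delta$. Put $\Sigma^S=\sum_iw_i^S$.

We first show that the weights are comparable. Fix $j$, and let $J$ be the sharp profile with slope 1 for $j$ and slope $6/7$ for everyone else. Its optimum gives the link to $j$. Let $\nu$ be an $\eta$-CCE of $J$, with $\eta\le\varepsilon$. By Lemma 3,

$$
\mathbb E_\nu\hat x_i\le\delta\ \ (i\ne j),\qquad\mathbb E_\nu D^S\ge2\Big(1-\frac1N\Big)-\delta\ge1-\delta.
$$

The function $\chi_i=v_i^J-v_i^S$ satisfies $x/7\le\chi_i(x)\le x$ on $[0,1]$. Therefore the mean under $\nu$ of agent $i$'s bracket in (8) is at most

$$
\eta-\mathbb E\chi_i(y_i^S)+\mathbb E_\nu\chi_i(\hat x_i)\le\eta-\frac1{7N}+2\delta+\mathbf 1_{\{i=j\}}\le\eta-\frac1{8N}+\mathbf 1_{\{i=j\}}.
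$$

Averaging (8) and letting $\eta\to0$ gives

$$
w_j^S\ge1-2\delta+\frac{\Sigma^S}{8N}\ge\frac12+\frac{\Sigma^S}{8N}. \tag{15}
$$

In particular, (10) gives $\rho_j^S(S|S)\le2\delta$.

Now apply (9) with $S=G'$ at $[H',H']$. Since $v_i^{G'}(x)-v_i^{H'}(x)=\frac47x$ on $[0,1]$, the bracket of agent $i$ equals

$$
\rho_i^{H'}(H'|H')-\rho_i^{H'}(G'|H')+\tfrac47\big(\mathbb Ey_i^{G'}-\mathbb Ey_i^{H'}\big)\le4\delta-\rho_i^{H'}(G'|H').
$$

Consequently, by (15),

$$
w_j^{G'}\rho_j^{H'}(G'|H')\le\delta+4\delta\,\Sigma^{G'}\le32N\delta\,w_j^{G'}.
$$

This is the first claim. Exchanging $G'$ and $H'$ gives the second. ∎
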